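\documentclass[10pt]{article}

\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{geometry}
\usepackage{enumitem}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{conjecture}[theorem]{Conjecture}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Gl}{GL}
\DeclareMathOperator{\coker}{coker}
\DeclareMathOperator{\im}{im}

\title{The smallest counterexamples with prescribed ranks to Lin and Wimmer's rank-minimization conjecture}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
For square matrices \(A,B\) of orders \(m,n\) and an \(m\times n\) matrix \(C\), Lin and Wimmer conjectured that the least rank \(\alpha\) of \(AX-XB-C\) equals the rank distance \(\gamma\) between the two similarity classes in Roth's theorem.
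Shi, Zhang and Zhang found a \(3\times3\) example with \((\alpha,\gamma)=(2,1)\).
We show that, over every field, all pairs of integers \(\alpha\ge\gamma\ge1\) occur.
For each pair we determine exactly the least value of \(\min\{m,n\}\), the least value of \(m+n\), and the least order of a square example.
In particular, the largest ratio \(\alpha/\gamma\) for \(n\times n\) matrices is \(4\sqrt{n/7}+O(\log n)\).
We also classify, over every field, the pairs \((A,B)\) for which \(\alpha=\gamma\) holds for all \(C\).
\end{abstract}

\section{Introduction}

Throughout, \(K\) is an arbitrary field, and a \emph{triple} \((A,B,C)\) consists of matrices
\[
A\in K^{m\times m},\quad B\in K^{n\times n},\quad C\in K^{m\times n}.
\]
With a triple we associate the Sylvester equation \(AX-XB=C\) and the block matrices
\[
M_C=\begin{pmatrix}A&C\\0&B\end{pmatrix},\qquad
M_0=\begin{pmatrix}A&0\\0&B\end{pmatrix}.
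\]
They are linked by a classical result.

\begin{theorem}[Roth \cite{Roth1952}]\label{thm:Roth}
The equation \(AX-XB=C\) has a solution over \(K\) if and only if \(M_C\) and \(M_0\) are similar over \(K\).
\end{theorem}

The failure of each of these two conditions can be measured by a rank. Put
\[
\alpha=\min_{X\in K^{m\times n}}\rank(AX-XB-C),\qquad
\gamma=\min_{P\in\Gl(m+n,K)}\rank(PM_C-M_0P).
\]
For the equation \(AX-YB=C\), Lin and Wimmer \cite{LinWimmer2011} proved that the two analogous minima agree; see \cite{ItoWimmer2013} for B\'ezout domains.
They expected the same for the Sylvester equation.

\begin{conjecture}[\cite{LinWimmer2011}]\label{con:LW}
Every triple satisfies \(\alpha=\gamma\).
\end{conjecture}

Ferrante and Wimmer \cite{FerranteWimmer2013} confirmed this over \(\mathbb C\) under conditions on the common eigenvalues of \(A\) and \(B\).
Shi, Zhang and Zhang \cite{ShiZhangZhang2026} then disproved it over every field by a \(3\times3\) triple with \(\alpha=2\) and \(\gamma=1\).
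They showed that a complex counterexample needs \(m,n\ge3\), and asked for a more precise description of when \(\gamma<\alpha\).

Our aim is to solve the minimal size problem for all possible values of the two ranks.
One always has \(\gamma\le\alpha\), and \(\gamma=0\) forces \(\alpha=0\).
So let \(a\ge g\ge1\) be integers, and say that a triple has \emph{type} \((a,g)\) if \(\alpha=a\) and \(\gamma=g\).
Define
\begin{equation}\label{eq:k}
k=\left\lceil\frac{a-g}{2g}\right\rceil,\qquad
\Lambda_g(N)=\sum_{i=1}^{N}\left\lceil\log_2\Bigl(1+\frac ig\Bigr)\right\rceil,
\end{equation}
where \(\Lambda_g(N)=0\) for \(N\le0\), and
\begin{equation}\label{eq:FG}
F(a,g)=(k+1)a-\frac{k(k+1)}2\,g,\qquad
G(a,g)=F(a,g)+ka+\Lambda_g(a-kg).
\end{equation}

\begin{theorem}\label{thm:main}
Over every field, and for all integers \(a\ge g\ge1\), there are triples of type \((a,g)\). Among them:
\begin{enumerate}[label=\textup{(\roman*)}]
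\item the least value of \(\min\{m,n\}\) is \(F(a,g)\);
\item the least value of \(m+n\) is \(G(a,g)\);
\item there is one consisting of \(n\times n\) matrices if and only if \(2n\ge G(a,g)\).
\end{enumerate}
\end{theorem}

For \(g=1\) the first values are as follows. The column \(a=2\) corresponds to the example of \cite{ShiZhangZhang2026}.
\[
\begin{array}{l|cccccccc}
a&1&2&3&4&5&6&7&8\\ \hline
\text{least }\min\{m,n\}&1&3&5&9&12&18&22&30\\
\text{least }m+n&2&6&11&20&27&41&51&70\\
\text{least square order}&1&3&6&10&14&21&26&35
\end{array}
\]
Thus Conjecture~\ref{con:LW} does not hold even up to a constant factor.
Corollary~\ref{cor:bounds} gives inequalities with optimal constants that replace it.
For \(n\times n\) matrices they include
\[
\alpha\le4\sqrt{\gamma n/7},\qquad \alpha-\gamma\le 4n/11 .
\]

Our second result describes the coefficient pairs for which the conjecture is true.
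For a monic irreducible \(p\in K[x]\), the \emph{\(p\)-exponents} of a square matrix are the integers \(e\ge1\), listed with multiplicity, for which \(p^e\) is an elementary divisor.
For \(p=x-\lambda\) they are the sizes of the Jordan blocks at \(\lambda\).

\begin{theorem}\label{thm:pairs}
Let \(A\) and \(B\) be square matrices over a field \(K\).
Then \(\alpha=\gamma\) for every \(C\) if and only if, for each monic irreducible \(p\in K[x]\), at least one of the following holds:
\begin{enumerate}[label=\textup{(\roman*)}]
\item one of \(A,B\) has at most one \(p\)-exponent;
\item the \(p\)-exponents of one of \(A,B\) all equal the same number \(e\), and those of the other are either all \(\ge e\) or all \(\le e\).
\end{enumerate}
If both conditions fail for some \(p\), then some \(C\) gives a triple of type \((2,1)\).
\end{theorem}

\section{Background and quoted results}\label{sec:background}

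We collect here the earlier results that we use or extend.

\begin{proposition}[{\cite[Lemma~1.4]{FerranteWimmer2013}, \cite[Proposition~2.1]{ShiZhangZhang2026}}]\label{prop:basic}
Every triple satisfies \(\gamma\le\alpha\), and \(\gamma=0\) if and only if \(\alpha=0\).
\end{proposition}

The inequality comes from taking \(P=\left(\begin{smallmatrix}I&X\\0&I\end{smallmatrix}\right)\), and the second statement is Theorem~\ref{thm:Roth}.

Since \(\rank(PM_C-M_0P)=\rank(PM_CP^{-1}-M_0)\), the number \(\gamma\) is the rank distance between two similarity classes.
This distance is known.
Let \(w_j(T)=w_j(T,p)\) be the number of \(p\)-exponents of \(T\) that are at least \(j\).

\begin{theorem}[{Silva \cite[Theorem~1]{Silva1988}, Zaballa \cite[Theorem~3]{Zaballa1991}}]\label{thm:SZ}
Let \(S,T\) be square matrices of the same order over any field, and let \(r\ge0\).
There is a matrix \(T'\) similar to \(T\) with \(\rank(T'-S)\le r\) if and only if
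\[
|w_j(S,p)-w_j(T,p)|\le r
\]
for all monic irreducible \(p\) and all \(j\ge1\).
\end{theorem}

The condition is usually written as the interlacing \(h_{i-r}\mid f_i\mid h_{i+r}\) of the invariant factors \(f_i\) of \(S\) and \(h_i\) of \(T\); see \cite[Proposition~2.7]{BaraganaRoca}.
Counting the invariant factors divisible by \(p^j\) gives the form above, which appears over \(\mathbb C\) in \cite[Theorem~2]{GlebskyRivera}.
The case \(r=1\) is due to Thompson \cite{Thompson1980}.

\begin{remark}\label{rem:known}
By \cite[Theorem~1.5]{FerranteWimmer2013}, complex triples satisfy \(\alpha=\gamma\) if every common eigenvalue is nonderogatory for \(A\) or for \(B\), and also if every common eigenvalue is semisimple for both.
By \cite[Lemma~4.1]{ShiZhangZhang2026}, equality holds over any field if \(A\) or \(B\) is scalar.
The first case falls under Theorem~\ref{thm:pairs}\,\textup{(i)}, and the other two under \textup{(ii)} with \(e=1\).
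\end{remark}

\begin{remark}\label{rem:transpose}
Transposition shows that \((A,B,C)\) and \((B^T,A^T,C^T)\) have the same \(\alpha\) and the same \(\gamma\).
\end{remark}

\section{The two minima in terms of connecting maps}\label{sec:tools}

This section prepares the tools for both theorems.
We regard \(K^m\), \(K^n\) and \(K^{m+n}\) as \(K[x]\)-modules through \(A\), \(B\) and \(M_C\).
Viewing \(M_C\) as a module extension is a standard approach to Roth's theorem; see Gustafson \cite{Gustafson1979}.

Fix a monic irreducible \(p\), and let \(R\) be the localization of \(K[x]\) at \((p)\).
The length of an \(R\)-module \(H\) is denoted by \(|H|\).
For \(j\ge0\) write
\[
p(M_C)^j=\begin{pmatrix}p(A)^j&C_j\\0&p(B)^j\end{pmatrix},\qquad
U_j=\ker p(B)^j,\qquad V_j=K^m/p(A)^jK^m .
\]
The map \(\delta_j\colon U_j\to V_j\) induced by \(C_j\) is the connecting homomorphism in the exact sequence
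\begin{equation}\label{eq:snake}
0\to\ker p(A)^j\to\ker p(M_C)^j\to U_j\xrightarrow{\ \delta_j\ }V_j .
\end{equation}
Put
\[
H_j=\im\delta_j,\qquad D_j=|H_j|,\qquad d_j=D_j-D_{j-1}\ \ (j\ge1),\qquad r_j=|H_j/pH_j|.
\]
Thus \(r_j\) is the least number of generators of \(H_j\), and also the length of the kernel of \(p\) on \(H_j\).
By \eqref{eq:snake},
\begin{equation}\label{eq:d}
d_j=w_j(M_0)-w_j(M_C).
\end{equation}
We have \(D_0=0\).
Also \(D_j=0\) for large \(j\), because \(M_0\) and \(M_C\) have the same characteristic polynomial.

Let \(\iota\colon U_j\to U_{j+1}\) be the inclusion and \(\pi\colon U_{j+1}\to U_j\) multiplication by \(p\).
Let \(\iota\colon V_j\to V_{j+1}\) be multiplication by \(p\) and \(\pi\colon V_{j+1}\to V_j\) the projection.
The identities
\[
C_{j+1}=p(A)C_j+C_1p(B)^j=p(A)^jC_1+C_jp(B)
\]
show that the maps \(\delta_j\) commute with \(\iota\) and \(\pi\).
Hence we obtain maps
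\[
\iota\colon H_j\to H_{j+1},\qquad \pi\colon H_{j+1}\to H_j,\qquad \pi\iota=p,\quad\iota\pi=p .
\]
For these two maps define
\begin{equation}\label{eq:rho}
\rho_j=|\ker\iota|+|\ker\pi|=|\coker\iota|+|\coker\pi|
=D_j+D_{j+1}-|\iota H_j|-|\pi H_{j+1}|.
\end{equation}
The kernel of a composite has length at most the sum of the lengths of the two kernels, and \(\ker\iota\), \(\ker\pi\) are killed by \(p\).
Therefore
\begin{equation}\label{eq:r-rho}
\max\{r_j,r_{j+1}\}\le\rho_j\le r_j+r_{j+1}\le D_j+D_{j+1}.
\end{equation}

The numbers \(d_j\) and \(\rho_j\) are additive under direct sums of triples.
They depend only on the \(p\)-primary parts of \(A\) and \(B\) and on the corresponding block of \(C\).
They do not change if a direct summand is added to \(A\) or \(B\) and \(C\) is padded with zeros.

\begin{lemma}\label{lem:subspace}
We have \(\alpha\le r\) if and only if some submodule \(W\subseteq K^m\) generated by \(r\) elements has the following property: for all \(p\) and \(j\), the image of \(W\) in \(V_j\) contains \(H_j\).
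\end{lemma}

\begin{proof}
Replacing \(C\) by \(C-AX+XB\) changes \(C_j\) by \(Xp(B)^j-p(A)^jX\), so it does not change \(\delta_j\).
If \(\alpha\le r\), we may therefore assume that \(\rank C\le r\).
Let \(W\) be generated by the columns of \(C\).
Since \(C_j\) is a linear combination of matrices \(A^sCB^t\), its columns lie in \(W\).

Conversely, let \(W\) be as stated and generated by the columns of \(Y\in K^{m\times r}\).
Let \((\bar A,B,\bar C)\) be the triple obtained by passing to \(K^m/W\).
All its connecting maps vanish.
By \eqref{eq:d}, its two block matrices have the same elementary divisors, so \(\bar A\bar X-\bar XB=\bar C\) is solvable by Theorem~\ref{thm:Roth}.
For a lift \(X\) of a solution, the columns of \(C-AX+XB\) lie in \(W\).
Thus \(C-AX+XB=\sum_sA^sYZ_s\) for some \(Z_s\in K^{r\times n}\).
Now
\[
A^sYZ_s-YZ_sB^s=AX_s-X_sB,\qquad X_s=\sum_{i=0}^{s-1}A^iYZ_sB^{s-1-i}.
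\]
So \(C-AX'+X'B=Y\sum_sZ_sB^s\) for \(X'=X+\sum_sX_s\), and this matrix has rank at most \(r\).
\end{proof}

\begin{proposition}\label{prop:formulas}
For every triple,
\[
\gamma=\max_{p}\max_{j\ge1}|d_j|,\qquad \alpha=\max_p\max_{j\ge0}\rho_j .
\]
\end{proposition}

\begin{proof}
The first formula follows from Theorem~\ref{thm:SZ} and \eqref{eq:d}.

Take \(W\) from Lemma~\ref{lem:subspace} with \(r=\alpha\).
Its images \(W_j\subseteq V_j\) are quotients of \((R/p^j)^r\), compatibly with multiplication by \(p\) and with reduction.
Hence \(\pi\colon W_{j+1}\to W_j\) is onto, and \(\iota\colon W_j\to W_{j+1}\) has a cokernel of length at most \(r\).
As in \eqref{eq:rho}, the two kernels have total length at most \(r\).
Restricting to \(H_j\) and \(H_{j+1}\) gives \(\rho_j\le\alpha\).

For the opposite inequality, assume that \(\rho_j\le r\) for all \(p\) and \(j\), and fix \(p\).

\emph{Step 1. If \(P\) is a free \(R\)-module of rank \(r\) and \(\varphi\colon P\to H\) is onto, then every generating \(r\)-tuple of \(H\) lifts to a basis of \(P\).}
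Take any lifts \(y_1,\dots,y_r\), numbered so that \(y_1,\dots,y_s\) give a basis of \(P/(pP+\ker\varphi)\).
Modify \(y_{s+1},\dots,y_r\) by elements of \(\ker\varphi\) so that, modulo \(pP\), they lie in the span of \(y_1,\dots,y_s\).
Then add to them \(r-s\) elements of \(\ker\varphi\) that form a basis of \((pP+\ker\varphi)/pP\).
The new lifts form a basis of \(P/pP\), and hence of \(P\).

\emph{Step 2. There are free modules \(P_j\) of rank \(r\) and surjections \(\varphi_j\colon P_j\to H_j\) such that \(P_0=R^r\), \(pP_j\subseteq P_{j+1}\subseteq P_j\), and}
\begin{equation}\label{eq:compatible}
\pi\varphi_{j+1}(y)=\varphi_j(y)\quad(y\in P_{j+1}),\qquad
\iota\varphi_j(y)=\varphi_{j+1}(py)\quad(y\in P_j).
\end{equation}
Start with \(\varphi_0=0\), and suppose that \(P_j\) and \(\varphi_j\) are given.
Since \(\rho_j\le r\), we can choose \(\xi_1,\dots,\xi_s\in H_j\) generating \(\coker\pi\) and \(\eta_{s+1},\dots,\eta_r\in H_{j+1}\) generating \(\coker\iota\).
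The elements \(\xi_i,\pi\eta_i\) generate \(H_j\) modulo \(\pi\iota H_j=pH_j\), so they generate \(H_j\) by Nakayama's lemma.
Likewise the elements \(\iota\xi_i,\eta_i\) generate \(H_{j+1}\).
By Step~1, \(P_j\) has a basis \(y_1,\dots,y_r\) with \(\varphi_j(y_i)=\xi_i\) for \(i\le s\) and \(\varphi_j(y_i)=\pi\eta_i\) for \(i>s\).
Let \(P_{j+1}\) have the basis \(py_1,\dots,py_s,y_{s+1},\dots,y_r\), and set
\[
\varphi_{j+1}(py_i)=\iota\xi_i\quad(i\le s),\qquad \varphi_{j+1}(y_i)=\eta_i\quad(i>s).
\]
Both identities in \eqref{eq:compatible} hold on the basis vectors, because \(\pi\iota=\iota\pi=p\).

\emph{Step 3. Construction of \(W\).}
Write the \(p\)-primary part of \(K^m\) as \(\bigoplus_iR/p^{e_i}\).
Then \(V_j=\bigoplus_iR/p^{\min\{j,e_i\}}\); let \(\varphi_j^i\) be the \(i\)-th coordinate of \(\varphi_j\).
Fix \(i\) and put \(e=e_i\).
By \eqref{eq:compatible}, \(\varphi_e(p^ey)=\iota^e\varphi_0(y)=0\) for \(y\in P_0\).
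Thus \(\varphi_e^i\) is defined on the submodule \(P_e/p^eP_0\) of \((R/p^e)^r\).
The ring \(R/p^e\) is self-injective, so \(\varphi^i_e\) extends to a homomorphism \(\theta_i\colon P_0\to R/p^e\).

Let \(y\in P_j\).
If \(j\ge e\), the first identity in \eqref{eq:compatible} gives \(\theta_i(y)=\varphi^i_e(y)=\varphi_j^i(y)\).
If \(j<e\), the second gives
\[
p^{e-j}\theta_i(y)=\varphi_e^i(p^{e-j}y)=p^{e-j}\varphi_j^i(y)\quad\text{in }R/p^e,
\]
so that \(\theta_i(y)\equiv\varphi^i_j(y)\pmod{p^j}\).
Hence \(\theta=(\theta_i)_i\) satisfies \(\theta(y)=\varphi_j(y)\) in \(V_j\).
The module \(W_p=\theta(P_0)\) is generated by \(r\) elements, and its image in each \(V_j\) contains \(H_j\).
By the Chinese remainder theorem, \(W=\bigoplus_pW_p\) is again generated by \(r\) elements.
Lemma~\ref{lem:subspace} now gives \(\alpha\le r\).
\end{proof}

\section{The counterexamples}\label{sec:examples}

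Our examples are direct sums of triples with cyclic \(A\) and \(B\).
For integers \(0\le c<\min\{u,v\}\), consider the \(K[x]\)-module with generators \(f,h\) and relations
\[
p^uf=0,\qquad p^vh=p^cf .
\]
It is an extension of \(K[x]/(p^v)\) by \(K[x]f\cong K[x]/(p^u)\).
In an adapted basis it defines a triple \(T(u,v,c)\) in which \(A\) and \(B\) have the single elementary divisors \(p^u\) and \(p^v\).
For \(p=x\) we may take the upper triangular Jordan blocks \(A=J_u(0)\), \(B=J_v(0)\), and the matrix \(C\) whose only nonzero entry is a \(1\) in position \((u-c,1)\).

\begin{lemma}\label{lem:block}
For \(T(u,v,c)\) we have
\[
d_j=\begin{cases}1,&c<j\le\min\{u,v\},\\-1,&\max\{u,v\}<j\le u+v-c,\\0,&\text{otherwise,}\end{cases}
\qquad
\rho_j=\begin{cases}1,&c\le j<u+v-c,\\0,&\text{otherwise.}\end{cases}
\]
In particular, these numbers are symmetric in \(u\) and \(v\).
\end{lemma}

\begin{proof}
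The relation matrix has Smith form \(\operatorname{diag}(p^c,p^{u+v-c})\), so \eqref{eq:d} gives \(d_j\).
It follows that \(D_j>0\) exactly for \(c<j<u+v-c\).
By \eqref{eq:r-rho}, \(\rho_j>0\) if and only if \(D_j+D_{j+1}>0\).
Finally, Lemma~\ref{lem:subspace} with \(W=K^m\) and Proposition~\ref{prop:formulas} give \(\rho_j\le\alpha\le1\).
\end{proof}

For the rest of this section let \(p=x\), fix \(a\ge g\ge1\), and let \(k\) be as in \eqref{eq:k}.
Put
\[
\mathcal S=\bigoplus_{i=1}^kT(i,k,i-1).
\]
By Lemma~\ref{lem:block}, \(\mathcal S\) has \(d_1=\dots=d_k=1\) and \(d_{k+1}=-k\), and its other \(d_j\) vanish.

Next let \(\mathcal T_0\) be the empty sum.
For \(N\ge1\) choose integers \(0\le s\le t\) with \(s+t=N-1\), and put
\begin{equation}\label{eq:tree}
\mathcal T_N=T(k+1+s,\,k+1+t,\,k)\oplus\mathcal T_s\oplus\mathcal T_t .
\end{equation}
The \(N\) summands of \(\mathcal T_N\) correspond to the nodes of a binary tree, whose shape we are free to choose.

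\begin{lemma}\label{lem:tree}
Whatever choices are made, \(\mathcal T_N\) has \(d_{k+1}=N\) and \(d_{k+2}=\dots=d_{k+1+N}=-1\), and its other \(d_j\) vanish.
\end{lemma}

\begin{proof}
We use induction on \(N\).
The three terms of \eqref{eq:tree} contribute \(1+s+t=N\) to \(d_{k+1}\).
To \(d_{k+1+i}\) they contribute \((1,-1,-1)\) if \(1\le i\le s\), \((0,0,-1)\) if \(s<i\le t\), and \((-1,0,0)\) if \(t<i\le N\).
There are no other contributions.
\end{proof}

Write \(a-kg=N_1+\dots+N_g\), where the nonnegative integers \(N_l\) differ by at most \(1\).
Since \((2k-1)g<a\le(2k+1)g\), each \(N_l\) lies in \(\{k-1,k,k+1\}\).
If \(k=0\), then \(a=g\) and all \(N_l\) equal \(1\).
Define
\[
\mathcal E=\bigoplus_{l=1}^g\bigl(\mathcal S\oplus\mathcal T_{N_l}\bigr).
\]

\begin{proposition}\label{prop:examples}
The triple \(\mathcal E\) has type \((a,g)\).
With suitable choices in \eqref{eq:tree} it has \(m=F(a,g)\), and with suitable choices it has \(m+n=G(a,g)\).
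There are \(n\times n\) triples of type \((a,g)\) whenever \(2n\ge G(a,g)\).
\end{proposition}

\begin{proof}
In \(\mathcal S\oplus\mathcal T_{N_l}\) we have \(d_{k+1}=N_l-k\), so \(|d_j|\le1\) for all \(j\); moreover \(d_1=1\).
Hence \(\mathcal E\) has \(\gamma=g\) by Proposition~\ref{prop:formulas}.
It has exactly \(a\) summands \(T(u,v,c)\).
Each of them has \(\rho_k=1\) and \(\rho_j\le1\) for all \(j\).
Hence \(\alpha=a\).

If we always choose \(s=0\), then
\[
m=g\,\frac{k(k+1)}2+(k+1)(a-kg)=F(a,g).
\]

Now always choose \(s=\lfloor(N-1)/2\rfloor\) and \(t=\lfloor N/2\rfloor\).
The number \(\Lambda_1(N)\) is the total number of binary digits of \(1,\dots,N\).
Separating \(2,\dots,N\) by parity gives the familiar recursion
\[
\Lambda_1(N)=N+\Lambda_1(s)+\Lambda_1(t)
\]
(this sum also counts comparisons in binary insertion, see \cite[\S5.3.1]{Knuth}).
The first term of \eqref{eq:tree} contributes \(2k+1+N\) to \(m+n\).
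By induction, \(\mathcal T_N\) contributes \((2k+1)N+\Lambda_1(N)\).
The \(i\)-th term of \(\Lambda_g\) is the \(\lceil i/g\rceil\)-th term of \(\Lambda_1\), so \(\sum_l\Lambda_1(N_l)=\Lambda_g(a-kg)\).
Therefore
\[
m+n=g\Bigl(\frac{k(k+1)}2+k^2\Bigr)+(2k+1)(a-kg)+\Lambda_g(a-kg)=G(a,g).
\]

Keep these choices.
The differences \(v-u\) in \(\mathcal S\) are \(0,1,\dots,k-1\), and those in \(\mathcal T_{N_l}\) are \(0\) or \(1\).
In increasing order, each difference occurring in \(\mathcal E\) is thus at most one more than the sum of its predecessors.
Consequently the subset sums of the differences take every integer value from \(0\) to \(n-m\).
Choose summands whose differences add up to \(\lfloor(n-m)/2\rfloor\), and interchange \(u\) and \(v\) in them.
By Lemma~\ref{lem:block} the type is unchanged, and now \(|m-n|\le1\).
Padding \(A\), \(B\) and \(C\) with zeros gives square triples of every order \(n\ge G(a,g)/2\).
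\end{proof}

\begin{remark}
For \((a,g)=(2,1)\) we get \(\mathcal E=T(1,1,0)\oplus T(2,2,1)\).
Up to the order of the summands, this is the example of \cite{ShiZhangZhang2026}.
For \((a,g)=(3,1)\) we get the \(5\times6\) triple \(T(1,1,0)\oplus T(2,3,1)\oplus T(2,2,1)\).
\end{remark}

\section{Dimensional minimality over an arbitrary field}\label{sec:minimality}

We now prove that no triple of type \((a,g)\) is smaller than these examples.
The triple and the polynomial \(p\) are again arbitrary.
Put \(\sigma_j=w_j(A)+w_j(B)\).
The first lemma shows that a large \(\rho_\ell\) requires many long elementary divisors.

\begin{lemma}\label{lem:weyr}
Let \(0\le j\le\ell\). Then:
\begin{enumerate}[label=\textup{(\alph*)}]
\item \(w_{j+1}(A)\ge\rho_\ell-D_j\) and \(w_{j+1}(B)\ge\rho_\ell-D_j\);
\item \(\sigma_{j+1}\ge2\rho_\ell-D_j\) if \(j<\ell\);
\item \(\sigma_{\ell+1}\ge\rho_\ell+d_{\ell+1}\).
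\end{enumerate}
\end{lemma}

\begin{proof}
Consider the maps
\[
\ker(\iota|_{H_\ell})\xrightarrow{\ h\ }H_j\xrightarrow{\ f\ }H_\ell/\pi H_{\ell+1}
\]
induced by \(\pi^{\ell-j}\) and \(\iota^{\ell-j}\).
Let \(s=|\im f|\) and \(t=|\im h|\).
By \eqref{eq:rho},
\begin{align*}
\rho_\ell-s&=\bigl|H_\ell/(\pi H_{\ell+1}+\iota^{\ell-j}H_j)\bigr|+\bigl|H_{\ell+1}/\iota H_\ell\bigr|,\\
\rho_\ell-t&=\bigl|\ker(\iota|_{H_\ell})\cap\ker(\pi^{\ell-j}|_{H_\ell})\bigr|+\bigl|\ker(\pi|_{H_{\ell+1}})\bigr|.
\end{align*}
The first expression can only increase when \(H\) is replaced by \(U\), which maps onto it.
The second can only increase when \(H\) is replaced by \(V\), which contains it.
After these replacements, both can be evaluated on one cyclic summand \(R/p^e\) at a time.
In each expression the first term is \(1\) if \(j<e\le\ell\), the second is \(1\) if \(e>\ell\), and they are \(0\) otherwise.
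Hence
\[
\rho_\ell-s\le w_{j+1}(B),\qquad \rho_\ell-t\le w_{j+1}(A).
\]
Since \(s,t\le D_j\), this proves (a).

If \(j<\ell\), then \(fh\) is induced by \(p^{\ell-j}\), which kills \(\ker\iota\).
So \(fh=0\) and \(s+t\le D_j\), proving (b).
If \(j=\ell\), then
\[
s+t=2D_\ell-|\pi H_{\ell+1}|-|\iota H_\ell|=\rho_\ell-d_{\ell+1},
\]
proving (c).
\end{proof}

The second lemma accounts for the logarithmic term in \(G\).

\begin{lemma}\label{lem:tail}
Suppose that \(|d_j|\le g\) for all \(j\), and that \(r_q\ge N\ge1\). Then
\[
\sum_{j\ge q}r_j\ge\Lambda_g(N).
\]
\end{lemma}

\begin{proof}
The module \(p^sH_j=\pi^s\iota^sH_j\) is a quotient of a submodule of \(H_{j+s}\).
As \(R\) is a principal ideal domain, it is generated by \(r_{j+s}\) elements.
Thus \(|p^sH_j/p^{s+1}H_j|\le r_{j+s}\).
Also, for \(u\ge0\),
\[
p^{u+1}H_{q+u}=\iota^up\,\pi^uH_{q+u}\subseteq\iota^u(pH_q),
\]
and the last module has length at most \(D_q-r_q\).
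It follows that
\[
\sum_{s=0}^{u}r_{q+u+s}\ \ge\ |H_{q+u}/p^{u+1}H_{q+u}|\ \ge\ D_{q+u}-D_q+r_q\ \ge\ N-ug .
\]
For \(u=2^i-1\), \(i=0,1,2,\dots\), the index intervals \([q+u,q+2u]\) are disjoint.
Writing \(y_+=\max\{y,0\}\), we conclude that
\[
\sum_{j\ge q}r_j\ge\sum_{i\ge0}\bigl(N-(2^i-1)g\bigr)_+
=\sum_{t=1}^N\#\{i\ge0:2^i<1+t/g\}=\Lambda_g(N).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
In view of Proposition~\ref{prop:examples}, it remains to show that every triple of type \((a,g)\) has \(m,n\ge F(a,g)\) and \(m+n\ge G(a,g)\).
By Proposition~\ref{prop:formulas}, we can choose \(p\) and \(\ell\) with \(\rho_\ell=a\).
For this \(p\) we have \(|d_j|\le g\), and hence \(D_j\le jg\), for all \(j\).
By \eqref{eq:r-rho}, \(a\le(2\ell+1)g\), so \(\ell\ge k\).

Lemma~\ref{lem:weyr}(a) gives
\[
m\ge\sum_{j=0}^kw_{j+1}(A)\ge\sum_{j=0}^k(a-jg)=F(a,g),
\]
and the same bound for \(n\).

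For the bound on \(m+n\), put \(N=a-\ell g\).
Suppose that \(N>0\).
By \eqref{eq:r-rho}, \(r_{\ell+1}\ge\rho_\ell-r_\ell\ge a-D_\ell\ge N\).
We use Lemma~\ref{lem:weyr}(c) at every level \(j\ge\ell\), the identity \(\sum_{j\ge\ell}d_{j+1}=-D_\ell\), the inequality \(\rho_j\ge r_j\), and Lemma~\ref{lem:tail} with \(q=\ell+1\).
They give
\[
\sum_{j\ge\ell}\sigma_{j+1}\ge\rho_\ell-D_\ell+\sum_{j\ge\ell+1}\rho_j\ge N+\Lambda_g(N).
\]
Together with Lemma~\ref{lem:weyr}(b), this shows that, whatever the sign of \(N\),
\[
m+n\ge\sum_{j\ge0}\sigma_{j+1}\ge\Psi(\ell):=\sum_{j=0}^{\ell-1}(2a-jg)_++(a-\ell g)_++\Lambda_g(a-\ell g).
\]
Since \(a>kg\), we have \(\Psi(k)=G(a,g)\).
So it suffices to prove that \(\Psi(\ell+1)\ge\Psi(\ell)\) for every \(\ell\ge0\).

This is clear if \(N=a-\ell g\le0\).
If \(N>0\), passing from \(\ell\) to \(\ell+1\) increases the first term of \(\Psi\) by \(a+N\ge2N\).
The second term decreases by at most \(N\).
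Since \(\lceil\log_2(1+y)\rceil\le\lceil y\rceil\) for \(y>0\), the third term decreases by at most
\[
\sum_{(N-g)_+<i\le N}\lceil i/g\rceil=N .
\]
Hence \(\Psi\) is nondecreasing, and \(m+n\ge G(a,g)\).
\end{proof}

In particular, \(a>g\) implies \(k\ge1\) and \(F(a,g)\ge2a-g\ge3\).
So the minimality result of \cite{ShiZhangZhang2026} holds over every field.
More generally, we obtain the following sharp substitutes for Conjecture~\ref{con:LW}.

\begin{corollary}\label{cor:bounds}
Over any field, every triple satisfies:
\begin{enumerate}[label=\textup{(\roman*)}]
\item \(\alpha^2\le\frac83\gamma\min\{m,n\}\) and \(\alpha^2\le\frac87\gamma(m+n)\);
\item \(\alpha-\gamma\le\frac25\min\{m,n\}\) and \(\alpha-\gamma\le\frac2{11}(m+n)\);
\item \(\alpha\le(2\nu-1)\gamma\), if \(\nu\ge1\) and no \((\nu+1)\)-st power of an irreducible polynomial divides the minimal polynomials of both \(A\) and \(B\).
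\end{enumerate}
None of these constants can be decreased, over any field.
The maximum of \(\alpha/\gamma\) over \(n\times n\) triples with \(\gamma>0\) is \(4\sqrt{n/7}+O(\log n)\) as \(n\to\infty\).
\end{corollary}

\begin{proof}
We may assume that the triple has type \((a,g)\) with \(a\ge g\ge1\).
Write \(F=F(a,g)\) and \(G=G(a,g)\).

(i) Put \(t=a/g\) and \(k_0=(t-1)/2\), so that \(k_0\le k<k_0+1\).
We have \(F/g=\phi(k)\), where \(\phi(y)=(y+1)(t-y/2)\).
Since \(k+k_0<t\) and \(t\ge1\),
\[
\phi(k)-\phi(k_0)=(k-k_0)\Bigl(t-\frac{k+k_0+1}2\Bigr)\ge0 .
\]
Using also \(\Lambda_g(N)\ge N\), we obtain
\[
\frac Fg\ge\frac{(t+1)(3t+1)}8\ge\frac{3t^2}8,\qquad
\frac Gg\ge\phi(k_0)+k_0(t-1)+t=\frac{7t^2+4t+5}8\ge\frac{7t^2}8 .
\]
This proves (i).
As \(a\to\infty\), we have \(F(a,1)=\frac38a^2+O(a)\) and \(G(a,1)=\frac78a^2+O(a\log a)\).
With Theorem~\ref{thm:main}, these estimates show that the constants are optimal.
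They also give the lower bound in the last assertion, whose upper bound follows from (i) and \(\gamma\ge1\).

(ii) The case \(k=0\) is trivial.
If \(k=1\), then \(a\le3g\) and
\[
F=2a-g\ge\tfrac52(a-g),\qquad G=4a-2g+(a-2g)_+\ge\tfrac{11}2(a-g).
\]
Both are equalities for \(a=3g\), so the constants are optimal.
If \(k\ge2\), then \(F\ge a+(a-g)+(a-2g)=3(a-g)\).
Moreover \(G-F\ge ka+(a-kg)\ge3(a-g)\), so \(G\ge6(a-g)\).

(iii) Choose \(p\) and \(\ell\) with \(\rho_\ell=a\).
If \(\ell<\nu\), then \(a\le(2\ell+1)g\le(2\nu-1)g\).
If \(\ell\ge\nu\), apply Lemma~\ref{lem:weyr}(a) with \(j=\nu\).
One of \(w_{\nu+1}(A)\), \(w_{\nu+1}(B)\) is zero, so \(a\le D_\nu\le\nu g\).
For sharpness, take \(a=(2\nu-1)g\), so that \(k=\nu-1\), and always choose \(s=0\) in \eqref{eq:tree}.
The resulting triple \(\mathcal E\) has \(A^\nu=0\).
\end{proof}

\section{The pairs for which the identity holds}\label{sec:pairs}

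\begin{proof}[Proof of Theorem~\ref{thm:pairs}]
\emph{Sufficiency.}
By Proposition~\ref{prop:formulas}, \(\alpha\) and \(\gamma\) are the maxima of their values on the primary parts of the triple.
We may therefore assume that all elementary divisors of \(A\) and \(B\) are powers of a single \(p\).
By Remark~\ref{rem:transpose}, we may also assume that the matrix singled out in (i) or (ii) is \(A\).

In case (i) the module \(K^m\) is cyclic, so \(\alpha\le1\) by Lemma~\ref{lem:subspace}.
Proposition~\ref{prop:basic} then gives \(\alpha=\gamma\).

In case (ii) it is enough to show that \(\rho_j\le\gamma\) for all \(j\).
All \(p\)-exponents of \(A\) equal \(e\).
Hence \(\iota\colon H_j\to H_{j+1}\) is injective for \(j<e\), and \(\pi\colon H_{j+1}\to H_j\) is injective for \(j\ge e\), because this is so on \(V\).
Thus every \(H_j\) embeds in \(H_e\), and \(r_j\le r_e\).
Moreover, for each \(j\) one of the two kernels in \eqref{eq:rho} is zero and the other is killed by \(p\).
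So
\[
\rho_j\le\max\{r_j,r_{j+1}\}\le r_e\qquad\text{for all }j.
\]
If all \(p\)-exponents of \(B\) are at least \(e\), then \(\pi\colon U_e\to U_{e-1}\) is onto, and so is \(\pi\colon H_e\to H_{e-1}\).
By \eqref{eq:rho} and \eqref{eq:r-rho},
\[
r_e\le\rho_{e-1}=|H_e/\iota H_{e-1}|=d_e\le\gamma .
\]
If all \(p\)-exponents of \(B\) are at most \(e\), then \(U_e=U_{e+1}\), so \(\iota\colon H_e\to H_{e+1}\) is onto.
Hence
\[
r_e\le\rho_e=|H_e/\pi H_{e+1}|=-d_{e+1}\le\gamma .
\]

\emph{Necessity.}
Suppose that (i) and (ii) both fail for some \(p\).
Then each of \(A,B\) has at least two \(p\)-exponents.
We claim that two entries \(u',u\) of the list for \(A\) and two entries \(v',v\) of the list for \(B\) can be chosen with
\begin{equation}\label{eq:pattern}
\min\{u',v'\}<\min\{u,v\},\qquad \max\{u',v'\}<\max\{u,v\}.
\end{equation}
If neither list is constant, take \(u'<u\) and \(v'<v\).
If the list for \(A\) is constant, with value \(e\), then the failure of (ii) provides \(v'<e<v\), and we take \(u'=u=e\).
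The remaining case is symmetric.

Put \(c=\min\{u',v'\}\).
After changing bases in \(K^m\) and \(K^n\), choose \(C\) so that the triple is
\[
T(u',v',c-1)\oplus T(u,v,c)
\]
together with the remaining blocks of \(A\) and \(B\), on which \(C\) is zero.
By Lemma~\ref{lem:block}, the first summand has \(d_j=1\) only for \(j=c\), and \(d_j=-1\) only for \(j=\max\{u',v'\}+1\).
The second has \(d_j=1\) only for certain \(j>c\), and \(d_j=-1\) only for certain \(j>\max\{u,v\}\).
By \eqref{eq:pattern}, contributions of the same sign never occur at the same \(j\).
Hence \(|d_j|\le1\) for all \(j\), and \(d_c=1\), so \(\gamma=1\).
Both summands have \(\rho_c=1\) and \(\rho_j\le1\) for all \(j\), so \(\alpha=2\).
\end{proof}

\section{Conclusion}

Over every field, the only restrictions on the two minima in Conjecture~\ref{con:LW} are those of Proposition~\ref{prop:basic}.
For each admissible pair of positive values, Theorem~\ref{thm:main} gives the exact least size of a triple, measured by \(\min\{m,n\}\), by \(m+n\), or by the order of a square example.
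Theorem~\ref{thm:pairs} answers the question raised in \cite{ShiZhangZhang2026} at the level of the pair \((A,B)\).
For an individual \(C\), Proposition~\ref{prop:formulas} decides whether \(\gamma<\alpha\).

We attained the least values of \(\min\{m,n\}\) and of \(m+n\) with binary trees of different shapes.
We have not determined the whole set of pairs \((m,n)\) that admit a triple of a given type \((a,g)\).
It would be interesting to know whether trees of intermediate shapes account for all of it.

\begin{thebibliography}{99}

\bibitem{BaraganaRoca}
I. Baraga\~na, A. Roca, Fixed rank perturbations of regular matrix pencils, arXiv:1907.10657.

\bibitem{FerranteWimmer2013}
A. Ferrante, H. K. Wimmer, Roth's similarity theorem and rank minimization in the presence of nonderogatory or semisimple eigenvalues, Linear Multilinear Algebra, 61 (2013) 217--231.

\bibitem{GlebskyRivera}
L. Glebsky, L. M. Rivera, On low rank perturbations of complex matrices and some discrete metric spaces, arXiv:0802.3874.

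\bibitem{Gustafson1979}
W. H. Gustafson, Roth's theorems over commutative rings, Linear Algebra Appl., 23 (1979) 245--251.

\bibitem{ItoWimmer2013}
N. Ito, H. K. Wimmer, Rank minimization of generalized Sylvester equations over B\'ezout domains, Linear Algebra Appl., 439 (2013) 592--599.

\bibitem{Knuth}
D. E. Knuth, The Art of Computer Programming, Vol. 3: Sorting and Searching, 2nd ed., Addison-Wesley, 1998.

\bibitem{LinWimmer2011}
M. Lin, H. K. Wimmer, The generalized Sylvester matrix equation, rank minimization and Roth's equivalence theorem, Bull. Aust. Math. Soc., 84 (2011) 441--443.

\bibitem{Roth1952}
W. E. Roth, The equations \(AX-YB=C\) and \(AX-XB=C\) in matrices, Proc. Amer. Math. Soc., 3 (1952) 392--396.

\bibitem{ShiZhangZhang2026}
S. Shi, J. Zhang, Y. Zhang, A \(3\times3\) counterexample to Lin and Wimmer's rank-minimization conjecture associated with Roth's similarity theorem, arXiv:2609.07113.

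\bibitem{Silva1988}
F. C. Silva, The rank of the difference of matrices with prescribed similarity classes, Linear Multilinear Algebra, 24 (1988) 51--58.

\bibitem{Thompson1980}
R. C. Thompson, Invariant factors under rank one perturbations, Canad. J. Math., 32 (1980) 240--245.

\bibitem{Zaballa1991}
I. Zaballa, Pole assignment and additive perturbations of fixed rank, SIAM J. Matrix Anal. Appl., 12 (1991) 16--23.

\end{thebibliography}

\end{document}
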